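\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem*{form}{Form of learning from hard labels}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\QQ{\mathbb{Q}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\spn}{span}

\title{Deep softsign neural networks and their learnability from hard labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks are often deployed as classifiers that answer a query with a label and nothing else. Whether a deep network in general position can be learned from such answers in provably polynomial time has remained open. Known guarantees need real-valued outputs or a single hidden layer, and efficient attacks on deep classifiers rest on heuristic assumptions. In this paper, we give a positive answer for the softsign activation at every fixed depth, provided the input dimension and the hidden widths are at least four. For all parameters outside an algebraic hypersurface, the classifier is learnable in polynomial time from examples and label queries, under an arbitrary input distribution. One pair of oppositely labelled points already suffices to extract every weight matrix up to diagonal scalings. A tiny random perturbation moves any network off the hypersurface, whereas learning all networks is cryptographically hard. The proof treats each neuron as an exact division gate and reads the hidden layers from the complex singularities of the decision boundary.
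\end{abstract}

\noindent keywords: Deep neural networks, Softsign activation, Division gate, Membership queries, Model extraction

\section{Introduction}

{\bf Learning from queries} is a basic model of learning theory \cite{angluin}. It also describes the position of a user who can call a trained classifier but cannot inspect it. Such a user often sees only the predicted class, called the hard label.

A fully connected network with input $x\in\RR^d$ and $L$ hidden layers is given by
\begin{equation}\label{net}
z^1=A_1x+b_1,\qquad z^{\ell+1}=A_{\ell+1}\sigma(z^\ell)+b_{\ell+1}\quad(1\le \ell\le L),\qquad \Phi(x)=z^{L+1}.
\end{equation}
Here $A_\ell\in\RR^{d_\ell\times d_{\ell-1}}$, $d_0=d$, $d_{L+1}=1$, and $\sigma$ acts on each coordinate. The label $\chi_\Phi(x)$ is $1$ if $\Phi(x)>0$ and $0$ otherwise. Labels allow a learner to locate the decision boundary $\{\Phi=0\}$, but they give no nonzero value of $\Phi$. Constant-depth networks can compute pseudorandom functions, so some general position assumption is needed. This leads to the following question.

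\begin{quote}
Can a deep network in general position be learned in polynomial time from examples and label queries?
\end{quote}

Our starting point comes from approximation theory. The SignReLU activation equals $z$ for $z\ge0$ and $z/(1-z)$ for $z<0$. Li, Feng and Zhou \cite{lfz}, building on \cite{syz}, showed that its negative branch yields exact division and product gates, and used them to implement rational functions. The softsign activation \cite{glorot},
\[
\sigma(z)=\frac{z}{1+|z|},
\]
consists of this branch and its mirror image. Thus \emph{every} softsign neuron is a division gate:
\begin{equation}\label{div}
\sigma(z)=s-\frac1{z+s}\qquad\text{if } s\in\{-1,1\}\text{ and } sz\ge0.
\end{equation}
We use this fact to take networks apart. A small piece of the decision boundary determines a whole complex algebraic hypersurface. Points at which several gates divide by zero lie on this hypersurface, and their multiplicities reveal the layer of the gates.

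\subsection{Related work}

Most rigorous results assume access to the real number $\Phi(x)$. Fefferman \cite{fefferman} proved that this function determines a generic deep tanh network, by studying its complex singularities. Chen, Klivans and Meka \cite{ckm} learn every ReLU network with one hidden layer under the Gaussian distribution. Daniely and Granot \cite{dg} extract a class of ReLU networks with two hidden layers, the first no wider than the input. Tang et al.\ \cite{tang} treat input-convex polynomial networks with more layers. Practical attacks from real outputs are given in \cite{cjm,canales,adfm}. For the activation $1/z$, Grosdos, Robeva and Zubkov \cite{grz} give a recursion for the numerator and denominator of the output, and recover shallow networks by factoring the denominator. With hard labels the denominator is not available.

Much less has been proved about labels. Baum \cite{baum} learns threshold networks with one hidden layer of at most four units, and intersections of halfspaces. Chen et al.\ \cite{chen24} extract ReLU networks from hard labels, in exponential time. Carlini et al.\ \cite{carlini25} give an efficient attack on deep ReLU networks, supported by heuristic analysis and experiments. It needs boundary points at which the targeted neurons change sign. Ito, Miura and Todo \cite{ito} argue that the cost of finding these points can grow exponentially with the depth. To our knowledge, no polynomial-time guarantee from hard labels was known for generic networks with two or more hidden layers, for any activation in common use.

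Our method is also related to that of Gupta, Kayal and Qiao \cite{gkq}. They reconstruct random arithmetic formulas by restricting to a few variables and examining the singular locus. We borrow this strategy.

The main result takes the following form. All proofs are in the Appendix.

\begin{form}
The learner knows the architecture and a bound $B$. The parameters of $\Phi$ are $B$-bit rationals. An unknown distribution $\mathcal D$ is supported on points with $B$-bit rational coordinates at which $\Phi\ne0$. The learner draws examples from $\mathcal D$ and may query $\chi_\Phi$ at rational points. With probability at least $1-\delta$, it must output a polynomial-time computable $h$ such that
\[
\Pr_{x\sim\mathcal D}\,[h(x)\ne\chi_\Phi(x)]\le\varepsilon .
\]
\end{form}

{\bf Contributions.} We define regular softsign networks and show that almost every network is regular, also in a smoothed sense (Theorem~\ref{generic}). We recover all layers of a regular network, up to scalings, from one small piece of its boundary (Theorem~\ref{extract}). No neuron has to change sign for this, and the layers may expand or contract arbitrarily. We then prove polynomial-time learnability in the above form at every fixed depth (Theorem~\ref{learn}). Finally, the exact gates show that regularity cannot be dropped (Theorem~\ref{hard}).

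\subsection{Notations}

The depth $L\ge1$ is fixed, and $d,d_1,\dots,d_L\ge4$ throughout. We put
\[
N=d_1+\dots+d_L,\qquad D_0=1,\qquad D_\ell=d_1\cdots d_\ell,\qquad D=D_L,\qquad M_\ell=D/D_\ell .
\]
The symbol $\poly$ denotes a polynomial that may depend on $L$. In particular $D\le\poly(N)$. Time is counted in bit operations and includes writing the queries. Polynomials are stored densely. A null set is a set of Lebesgue measure zero. Reciprocals of vectors are taken coordinatewise, and distances are in the maximum norm. We omit the layer of a neuron $j$ when it is clear.

\section{Theoretical results for hard-label classifiers}

\subsection{Basic properties of softsign neural networks}

A \emph{reciprocal network} with input $y$ is defined by
\begin{equation}\label{rec}
\varphi_1=y,\qquad u^\ell=\beta_\ell+W_\ell\varphi_\ell,\qquad \varphi_{\ell+1}=1/u^\ell ,
\end{equation}
and its output is $u^{L+1}$. To clear denominators, put $Q_0=1$, $P^1_j=u^1_j$ and
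\begin{equation}\label{PQ}
Q_\ell=\prod_{j=1}^{d_\ell}P^\ell_j,\qquad
P^{\ell+1}_j=(\beta_{\ell+1})_j\,Q_\ell+Q_{\ell-1}\sum_{i=1}^{d_\ell}(W_{\ell+1})_{ji}\prod_{k\ne i}P^\ell_k .
\end{equation}
By induction, $u^\ell_j=P^\ell_j/Q_{\ell-1}$, $\deg P^\ell_j\le D_{\ell-1}$ and $\deg Q_\ell\le D_\ell$. We call $F=P^{L+1}$ the \emph{boundary polynomial}.

A \emph{pattern} $s=(s^1,\dots,s^L)\in\{-1,1\}^N$ is \emph{valid} at $x$ if $s_jz_j(x)\ge0$ for every hidden neuron $j$. Set $s^0=0$ and $s^{L+1}=0$. The \emph{branch} $s$ of $\Phi$ is the reciprocal network with
\begin{equation}\label{branch}
W_1=A_1,\qquad W_\ell=-A_\ell\quad(\ell\ge2),\qquad \beta_\ell=b_\ell+s^\ell+A_\ell s^{\ell-1}.
\end{equation}

\begin{lem}\label{valid}
A pattern $s$ is valid at $x$ if and only if the branch $s$ satisfies $s_ju_j(x)\ge1$ for every hidden $j$. In that case $u_j(x)=z_j(x)+s_j$, and the output of the branch is $\Phi(x)$.
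\end{lem}

The next lemma transfers the gates of \cite{lfz} to softsign and adds an exact step function.

\begin{lem}\label{gates}
On any bounded domain, softsign networks of constant size exactly realize the identity, the product of two numbers, and a function $H:\RR\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The identity can be realized with any prescribed number $k\ge2$ of hidden layers.
\end{lem}

\subsection{Regular networks}

Consider a reciprocal network with four inputs. Let
\[
U_\ell=\{y\in\CC^4:\ Q_0(y)Q_1(y)\cdots Q_{\ell-1}(y)\ne0\}.
\]
This is the set on which $\varphi_\ell$ and $u^\ell$ are computed without dividing by zero. Write $r_j$ for the row of $(\beta_\ell\,|\,W_\ell)$ that belongs to neuron $j$. For a set $T$ of three neurons in a hidden layer $\ell$, put
\[
C_T=\{y\in U_\ell:\ u_j^\ell(y)=0\text{ for all }j\in T\},\qquad E_T=\spn\{r_j:j\in T\}.
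\]
We call the network \emph{good} if the following conditions hold.
\begin{enumerate}
\item[(G1)] All minors of order at most five of the matrices $(\beta_\ell\,|\,W_\ell)$ are nonzero.
\item[(G2)] For $2\le\ell\le L+1$, if \eqref{rec} is restarted from $\varphi_\ell=0$, then all entries of $u^\ell,\dots,u^{L+1}$ are nonzero.
\item[(G3)] For $\ell\le L+1$ and $y\in U_\ell$, the functions $u^\ell_j$ that vanish at $y$ have linearly independent gradients at $y$.
\item[(G4)] Every $C_T$ is nonempty. If $c_0+c^\top\varphi_\ell$ vanishes on an irreducible component of $C_T$, then $(c_0,c)\in E_T$.
\item[(G5)] $F$ has degree $D$ and is irreducible over $\CC$.
\end{enumerate}
For $a,v\in\RR^d$, the \emph{slice} $(a,v)$ is the map
\[
y\mapsto a+y_1e_1+y_2e_2+y_3e_3+y_4v ,
\]
where the $e_i$ are coordinate vectors. A branch restricted to a slice is a reciprocal network with four inputs. We call $\Phi$ \emph{regular} if each of its branches is good on almost every slice.

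\begin{thm}\label{generic}
The parameters of all irregular networks of a given architecture lie in the zero set of a nonzero polynomial of degree $2^{\poly(d,N)}$. In particular:
\begin{enumerate}
\item[\rm(i)] Almost every softsign network is regular.
\item[\rm(ii)] Take any network and any $\kappa>0$. Add to each parameter an independent uniform element of $\{\kappa i/\Gamma:1\le i\le\Gamma\}$, where $\log_2\Gamma\ge\poly(d,N)+\log_2(1/\delta)$. The result is regular with probability at least $1-\delta$.
\end{enumerate}
\end{thm}

So an exponentially small perturbation with polynomially many bits is enough. Regularity does not refer to the input distribution.

\subsection{Hidden layers as singularities of the boundary}

Let $\mult_yF$ be the order of vanishing of $F$ at $y$. With one hidden layer, every term of $F$ in \eqref{PQ} omits at most one factor $u_j$. Hence $F$ vanishes to order at least $t-1$ where $t$ neurons vanish. In a deep network, this order is multiplied by the widths of the later layers.

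\begin{lem}\label{multiplicity}
Assume {\rm(G1)--(G3)}, and let $1\le\ell\le L$.
\begin{enumerate}
\item[\rm(i)] If exactly $t\ge1$ of the functions $u^\ell_j$ vanish at $y\in U_\ell$, then $\mult_yF=(t-1)M_\ell$.
\item[\rm(ii)] The set $\{y\in U_\ell:\mult_yF\ge2M_\ell\}$ is the union of the curves $C_T$ of layer $\ell$.
\end{enumerate}
\end{lem}

No query reaches these points, since $|u_j|\ge1$ wherever the branch is valid. They can nevertheless be computed from $F$.

A reciprocal network can be \emph{rescaled} by replacing each neuron $u_j$, the output included, with $\hat u_j=\mu_ju_j$ for some $\mu_j\ne0$. The parameters become
\begin{equation}\label{scale}
\hat\beta_j=\mu_j\beta_j,\qquad \hat W_{ji}=\mu_j\mu_iW_{ji},
\end{equation}
where $\mu_i=1$ for an input coordinate. Rescaling and reordering the neurons preserve goodness and multiply $F$ by a nonzero constant. Under (G1), working from the first layer to the last, there is exactly one way to do this so that every $\hat W_\ell$ has first column $(1,\dots,1)^\top$ and a strictly increasing second column. We call the result the \emph{normal form}.

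\begin{prop}\label{reconstruct}
Given a nonzero rational multiple of the boundary polynomial of a good network with rational parameters, its normal form can be computed in polynomial time.
\end{prop}

\subsection{Extraction of parameters}

Let $S\subset\RR^d$ be finite and nonempty. A hidden neuron $j$ is \emph{one-sided} on $S$ if $s_jz_j>0$ on $S$ for some sign $s_j$. Otherwise it is \emph{two-sided}. Define
\[
G(S)=\Big\{x\in\RR^d:\ s_jz_j(x)\ge\min_{p\in S}s_jz_j(p)\ \text{ for every one-sided } j\Big\},
\]
and put $G(\emptyset)=\emptyset$. Note that $S\subset G(S)$.

\begin{thm}\label{extract}
Let $\Phi$ be regular with $B$-bit parameters. Suppose we are given $m\ge1$ pairs of $B$-bit points with $\Phi(x_t^-)<0<\Phi(x_t^+)$. An algorithm using label queries and time $\poly(d,N,B,m,\log(1/\delta))$ returns a set $S=\{p_1,\dots,p_m\}$ and a network $\tilde\Phi$ of the same architecture. With probability at least $1-\delta$, they satisfy the following.
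\begin{enumerate}
\item[\rm(i)] Each $p_t$ is within $2^{-B}$ of the segment $[x_t^-,x_t^+]$ and of the decision boundary.
\item[\rm(ii)] After reordering the neurons, $\tilde A_\ell=\Delta_\ell A_\ell\Delta_{\ell-1}$ for invertible diagonal matrices $\Delta_\ell$, with $\Delta_0=I$.
\item[\rm(iii)] There is $c>0$ such that $\tilde\Phi=c\Phi$ on $G(S)$.
\item[\rm(iv)] If every hidden neuron is two-sided on $S$, then all weights and biases are recovered exactly, up to reordering neurons, negating neurons, and multiplying the output by $c$.
\end{enumerate}
\end{thm}

Some condition of the kind in (iv) is necessary; see Remark~\ref{necessary}.

\subsection{Learning under arbitrary distributions}

For prediction, no condition on sign changes is needed. The following theorem is our main result.

\begin{thm}\label{learn}
For every fixed $L$, regular softsign networks with $L$ hidden layers are learnable from hard labels in time $\poly(d,N,B,1/\varepsilon,\log(1/\delta))$. The number of random examples used is
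\[
O\Big(\frac{N\log(N/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big).
\]
\end{thm}

The hypothesis is not itself a network. It follows the segment from a random anchor to the input and reports the label of the last point in $G(S)$. By Theorem~\ref{generic}, the theorem applies to a slight perturbation of any network, for all distributions at once. The next result shows that the perturbation matters.

\begin{thm}\label{hard}
Assume that some family of pseudorandom functions is computed by threshold circuits of constant depth and polynomial size. Then, for some fixed $L$, the class of all softsign networks with $L$ hidden layers is not learnable in polynomial time. This holds even for the uniform distribution on $\{-1,1\}^d$, and even if queries at arbitrary rational points return the exact value of $\Phi$.
\end{thm}

The assumption follows from the decisional Diffie--Hellman assumption \cite{nr}.

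\section{Conclusion and further remarks}

We have shown that (a) generic softsign classifiers of any fixed depth are learnable from labels in polynomial time, (b) a small piece of the decision boundary reveals all their weight matrices up to scalings, and (c) cryptographically hard instances exist but lie in a null set. Exact division is responsible for both the algorithm and the hardness.

The results have clear limits. The exponent of the running time grows with $L$. The queries have polynomially many bits and are answered exactly, so we claim no attack on floating-point implementations. Our proof uses the pole on each branch of the activation, and it does not cover ReLU, tanh or SignReLU itself. SignReLU is a natural next case, since its neurons are division gates on only one side.

\appendix

\section{Basic properties of softsign nets}

We use the following known results.
\begin{enumerate}
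\item[(F1)] Let $g\in\QQ[\tau]$ be nonzero, and measure sizes by degree and bit length. The monic factors of $g$ over $\QQ$ have polynomial size. Distinct roots of $g$ are at least $2^{-\poly}$ apart, and its real roots can be isolated and refined in polynomial time. If $g$ has no root in a closed interval with rational endpoints of polynomial size, then $|g|\ge2^{-\poly}$ there. See \cite{bpr}.
\item[(F2)] Given bounds on the degree and the bit length of the minimal polynomial of an algebraic number, and an approximation with polynomially many correct bits, the minimal polynomial can be found in polynomial time \cite{kll}.
\item[(F3)] For polynomials over $\QQ$ in a fixed number of variables, the $\QQ$-irreducible components of their common complex zero set can be computed in polynomial time, each with a generic point \cite{chistov,grigoriev}. By substituting this point and using linear algebra, one finds all rational linear combinations of given polynomials that vanish on a component.
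\item[(F4)] If an irreducible projective variety of dimension at least two lies in no hyperplane, then its section by a general hyperplane is irreducible and spans that hyperplane \cite[Proposition 18.10]{harris}. If $U$ is irreducible and the image of a morphism $\varphi:U\to\CC^k$ has dimension at least two, then the preimage of a general affine hyperplane is irreducible \cite[Th\'eor\`eme 6.3]{jouanolou}.
\end{enumerate}
Here ``general'' means outside a proper algebraic subset. The real points of such a subset form a null set.

Call a set \emph{simple} if it is defined by a first-order formula over $\RR$ with a bounded number of quantifier blocks, $\poly(d,N)$ variables, and $2^{\poly(d,N)}$ polynomials of degree $2^{\poly(d,N)}$. The coefficients may be arbitrary reals.

\begin{lem}\label{grid}
A simple null set lies in the zero set of a nonzero polynomial of degree $2^{\poly(d,N)}$. A point whose coordinates are independent and uniform on sets of size at least $2^{\poly(d,N)}/\delta$ avoids it with probability at least $1-\delta$.
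\end{lem}
\begin{proof}
Quantifier elimination with boundedly many blocks \cite{renegar,bpr} describes the set by the signs of $2^{\poly(d,N)}$ nonzero polynomials of degree $2^{\poly(d,N)}$. If none of them vanished at some point of the set, the set would contain a neighbourhood of that point. So their product vanishes on the set. The second claim follows from the Schwartz--Zippel lemma.
\end{proof}

Below, a \emph{random point} of a rational box is a uniform point of a rational grid in the box, fine enough for Lemma~\ref{grid} at the required failure probability.

\begin{proof}[{\bf Proof of Lemma~\ref{valid}}]
We have $u^1=z^1+s^1$. Suppose that $u^\ell=z^\ell+s^\ell$ at $x$. For neurons of this layer, $s_ju_j\ge1$ is then equivalent to $s_jz_j\ge0$. If these inequalities hold, \eqref{div} gives $\sigma(z^\ell)=s^\ell-1/u^\ell$, and \eqref{branch} gives $u^{\ell+1}=z^{\ell+1}+s^{\ell+1}$. Induction on $\ell$ proves both directions.
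\end{proof}

Let $F_s$ be the boundary polynomial of the branch $s$. For a hidden neuron $j$ of layer $\ell$, put $Z_{j,s}=P_j^\ell-s_jQ_{\ell-1}$. Wherever $s$ is valid, no $Q_\ell$ vanishes, and
\begin{equation}\label{local}
z_j=Z_{j,s}/Q_{\ell-1},\qquad \Phi=F_s/Q_L .
\end{equation}
Since $L$ is fixed, \eqref{PQ} shows that the restrictions of these polynomials to rational lines and slices have polynomial size.

\begin{lem}\label{line}
Every line splits into at most $R=(2D+1)^{L+1}$ intervals, single points allowed, on each of which all $z_j$ and $\Phi$ have constant sign in $\{-1,0,1\}$. For a known rational network and rational points $x_0,x$, the induced partition of the grid
\begin{equation}\label{gridpoints}
p_i(x)=x_0+i\,2^{-K}(x-x_0),\qquad 0\le i\le 2^K,
\end{equation}
can be computed in time polynomial in $K$ and the input size.
\end{lem}
\begin{proof}
Take an interval on which the signs in the layers before $\ell$ are constant. By \eqref{local}, the signs in layer $\ell$ can change only at roots of those numerators that are not identically zero. There are at most $d_\ell D_{\ell-1}\le D$ such roots, so the interval splits into at most $2D+1$ parts. By (F1), the roots can be located among the grid points in polynomial time.
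\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{gates}}]
For $t\ge a>0$ we have $1/t=(1-\sigma(t/a-1))/a$, so a reciprocal costs one neuron. For $t$ in a bounded subset of $[1,\infty)$,
\[
t=\frac1{1/t},\qquad t+1=\frac{1}{1-\frac1{1+1/t}},\qquad t^2+t=\frac1{\frac1t-\frac1{t+1}},
\]
and all denominators are bounded below by a positive constant. After a shift, the first two formulas give the identity with two or three layers, hence with any $k\ge2$ layers. Any values computed at different depths can therefore be brought to a common depth. The third formula gives squares, and products follow by polarization.

Next, $z|z|=z-(1-z^2)\sigma(z)$. So $(z)_+^2=(z^2+z|z|)/2$ is realized exactly, where $(z)_+=\max\{z,0\}$. Take
\[
H(z)=2(z)_+^2-4(z-\tfrac12)_+^2+2(z-1)_+^2 .
\]
For inputs bounded by an integer $M\ge2$, all parameters are rationals with $O(\log M)$ bits.
\end{proof}

\section{Proof of Lemma~\ref{multiplicity}, Proposition~\ref{reconstruct}, and Theorem~\ref{generic}}

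\begin{proof}[{\bf Proof of Lemma~\ref{multiplicity}}]
Extend $\mult_y$ to rational functions by $\nu(P/Q)=\mult_yP-\mult_yQ$. This is a valuation. Let $T$ be the set of the $t$ vanishing neurons. By (G3), the functions $u_i^\ell$, $i\in T$, are part of a system of local coordinates at $y$. In particular $t\le4$. Since $Q_{\ell-1}(y)\neq0$, we get $\nu(Q_\ell)=t$.

For a neuron $j$ of layer $\ell+1$, consider
\[
\sum_{i\in T}\frac{W_{ji}}{u_i^\ell}=\frac{\sum_{i\in T}W_{ji}\prod_{k\in T\setminus\{i\}}u_k^\ell}{\prod_{k\in T}u^\ell_k}.
\]
By (G1), the numerator is a nonzero form of degree $t-1$ in the local coordinates. The sum thus has valuation $-1$. The other terms of $u_j^{\ell+1}$ are regular at $y$. Therefore
\[
\nu(u_j^{\ell+1})=-1,\qquad \nu(P_j^{\ell+1})=t-1 .
\]
This proves (i) when $\ell=L$.

Let $\ell<L$. Then $\nu(Q_{\ell+1})=(t-1)d_{\ell+1}$, and every entry of $\varphi_{\ell+2}$ has positive valuation. By induction on $k\ge\ell+2$, each $u^k_j$ is the corresponding nonzero constant from (G2) plus a function of positive valuation. Hence $\nu(u^k_j)=0$ and $\nu(P_j^k)=\nu(Q_{k-1})$. It follows that $\nu(Q_k)=d_k\nu(Q_{k-1})$ for $\ell+2\le k\le L$, and that $\nu(F)=\nu(Q_L)=(t-1)M_\ell$.

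For (ii), let $y\in U_\ell$. If $y\in U_{L+1}$, then (G3) gives $\mult_yF\le1<2M_\ell$. Otherwise there is a unique $k$ with $\ell\le k\le L$ and $y\in U_k\setminus U_{k+1}$. If $k>\ell$, then (i) gives $\mult_yF\le3M_k\le\frac34M_\ell$. If $k=\ell$, then $\mult_yF\ge2M_\ell$ exactly when $t\ge3$.
\end{proof}

\begin{lem}\label{indep}
If {\rm(G3)} and {\rm(G4)} hold for the hidden layer $\ell$, then the constant $1$ and the entries of $\varphi_{\ell+1}$ are linearly independent.
\end{lem}
\begin{proof}
By (G4), each $u_j^\ell$ has a zero in $U_\ell$. By (G3), there is a nearby zero at which no other neuron of the layer vanishes. Near that point, $1/u_j^\ell$ is the only unbounded function in the list. Its coefficient in any linear relation must be zero.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{reconstruct}}]
We may assume that the network is in normal form. Suppose that the layers before $\ell\le L$ are known. Then $\varphi_\ell$ and $U_\ell$ are known as well.

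{\bf Step 1: Finding the spaces $E_T$.} Apply (F3) to all partial derivatives of $F$ of order less than $2M_\ell$, including $F$. There are $O(D^4)$ of them. Keep the components on which $Q_0\cdots Q_{\ell-1}$ does not vanish identically. Each $C_T$ is defined over $\QQ$ and is a smooth curve by (G3). By Lemma~\ref{multiplicity}, the components kept are exactly the closures of the $\QQ$-irreducible components of the curves $C_T$.

For each of them, compute the space of all $(c_0,c)$ for which the polynomial $Q_{\ell-1}(c_0+c^\top\varphi_\ell)$ vanishes on it. By (G4), this space is $E_T$, and every triple $T$ occurs. We obtain the spaces $E_T$ as an unlabelled family.

{\bf Step 2: Finding the rows.} The matrix $(\beta_\ell\,|\,W_\ell)$ has at least five columns. By (G1), any five or fewer of its rows are independent. So $\dim(E_T\cap E_{T'})=2$ exactly when $|T\cup T'|=4$, and the intersection is then spanned by the two common rows. Since $d_\ell\ge4$, these intersections are all the planes $\spn\{r_j,r_k\}$.

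Two distinct such planes meet in $\spn\{r_j\}$ if they share the index $j$, and in $\{0\}$ if they share no index. This yields every row up to a factor. The definition of the normal form fixes the factors and the order.

{\bf Step 3: The output layer.} When all hidden layers are known, express the given multiple of $F$ as $Q_L(c_0+c^\top\varphi_{L+1})$. By Lemma~\ref{indep}, this linear system has a unique solution. Normalize it.

Each step takes polynomial time, and $L$ is fixed.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{generic}}]
{\bf Step 1: Goodness defines a simple set.} We write complex variables as pairs of real ones. Conditions (G1) and (G2) are polynomial inequations after clearing denominators. Condition (G3) is a universal statement about $y$, and it is enough to impose it on sets of at most five neurons. Given (G3), the curve $C_T$ is smooth. A regular function then vanishes on a component of $C_T$ if and only if it vanishes on a neighbourhood of some point in $C_T$. This expresses (G4) with boundedly many quantifier blocks. Condition (G5) says that $F$ is not a product of two polynomials of degree less than $D$, which takes $O(D^4)$ quantified coefficients. There are polynomially many conditions, so their quantifier blocks can be merged. In particular, all sets considered below are semialgebraic.

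{\bf Step 2: Almost every reciprocal network is good.} Condition (G1) clearly holds almost everywhere. So does (G2), since each number in it is a bias plus a quantity independent of that bias.

We now choose the layers one at a time and apply Fubini's theorem. Suppose that (G3) and (G4) hold before layer $\ell$, and that the differential of $\varphi_\ell$ has rank four somewhere on $U_\ell$. This is true for $\ell=1$.

Fix $W_\ell$ and a set $T$ of neurons of layer $\ell$. The critical values of the map $(W_\ell\varphi_\ell)_T:U_\ell\to\CC^T$ lie in a proper algebraic subset. Hence (G3) holds for almost every $\beta_\ell$.

For (G4), let $\ell\le L$, and let $X$ be the projective closure of $\varphi_\ell(U_\ell)$. It is irreducible of dimension four. It lies in no hyperplane, by Lemma~\ref{indep} when $\ell\ge2$ and trivially when $\ell=1$. Three general rows define a linear space $\Pi$ of codimension three. Three applications of (F4) show that $Y=X\cap\Pi$ is an irreducible curve that spans $\Pi$.

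The set $X\setminus\varphi_\ell(U_\ell)$ has dimension at most three, so a general $\Pi$ meets it in finitely many points. Thus $C_T=\varphi_\ell^{-1}(\Pi)$ is nonempty. The positive-dimensional components of fibres of $\varphi_\ell$ lie in the set where the differential has rank less than four, which has dimension at most three. Their images therefore form a set of dimension at most two, and a general $\Pi$ avoids it. Consequently, every component of the curve $C_T$ has dense image in $Y$. A linear form that vanishes on this image vanishes on $\Pi$, and so lies in $E_T$. This proves (G4).

Since $d_\ell\ge4$, almost every $W_\ell$ is injective on a given four-dimensional space. Taking reciprocals is a local isomorphism, and $U_{\ell+1}$ is dense by (G3). So $\varphi_{\ell+1}$ has rank four somewhere, and the induction continues.

It remains to prove (G5). By (F4), the set $\{F=0\}\cap U_{L+1}$ is irreducible for almost every output row. By Lemma~\ref{multiplicity}(i), a zero of $F$ outside $U_{L+1}$ is a common zero in some $U_\ell$ of two neurons of layer $\ell$. By (G3), such points form a set of dimension at most two. It contains no component of the hypersurface $\{F=0\}$. Hence $F$ is a constant times a power of an irreducible polynomial, and (G3) for the output excludes exponents above one.

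For the degree, use the valuation $\nu(P/Q)=\deg Q-\deg P$. Every entry of $\varphi_2$ has positive valuation. As in the proof of Lemma~\ref{multiplicity}, (G2) gives $\deg P_j^k=\deg Q_{k-1}$ for all $k\ge2$. Since $\deg Q_1=d_1$, we conclude that $\deg F=D$.

{\bf Step 3: Softsign networks.} Fix a pattern $s$ and a slice with $v\notin\spn\{e_1,e_2,e_3\}$. By \eqref{branch}, the parameters of the restricted branch are a surjective affine function of the parameters of $\Phi$. By Step 2, the restricted branch is good for almost every $\Phi$. By Fubini's theorem, for almost every $\Phi$ the branch $s$ is good on almost every slice.

A semialgebraic set fails to be null exactly when it contains a ball. So the exceptional parameters for $s$ form a simple null set. Apply Lemma~\ref{grid} and multiply the resulting polynomials over the $2^N$ patterns. Statement (i) follows, and the Schwartz--Zippel lemma gives (ii).
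\end{proof}

\section{Proof of Theorem~\ref{extract}}

In this section and the next, $\Phi$ is regular and has $B$-bit parameters.

The factors $\mu_j$ and the ordering that produce the normal form depend only on the first two columns of $W_1$ and on $W_2,\dots,W_{L+1}$. These data are the same for all patterns and all slices. Hence every branch $s$ has a normal form $(\hat W,\hat\beta(s))$, in which $\hat W$ and $\mu$ do not depend on $s$. Taking the normal form commutes with restriction to a slice.

We number the neurons in this order. Since $\sigma$ is odd, negating the bias and the incoming and outgoing weights of a neuron does not change $\Phi$. It replaces $u_j$ by $-u_j$ and $\mu_j$ by $-\mu_j$. We may therefore assume that $\mu_j>0$ for every hidden $j$. Write $c$ for the factor of the output.

Call a segment \emph{clean} if, at every zero of $\Phi$ on it, no hidden $z_j$ vanishes and the derivative of $\Phi$ along the segment is nonzero.

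\begin{lem}\label{clean}
If $\Phi(x)\ne0$, the points $x_0$ for which $[x_0,x]$ is not clean form a simple null set.
\end{lem}
\begin{proof}
The set has an existential definition with a disjunction over patterns, so it is simple.

Each $F_s$ has degree at most $D$ and has an irreducible restriction of degree $D$. So it is irreducible of degree $D$. Each $Z_{j,s}$ has smaller degree, and is nonzero because $u_j$ is not constant. Let $\Sigma_s$ be the set of real zeros of $F_s$ at which $\nabla F_s$ or some $Z_{j,s}$ vanishes. Then $\dim\Sigma_s\le d-2$. The lines joining $x$ to the points of $\Sigma_s\setminus\{x\}$ cover a null set.

By \eqref{local}, any other segment that is not clean is tangent to one of the smooth hypersurfaces $\{F_s=0\}\setminus(\Sigma_s\cup\{x\})$. Its direction is then a critical value of the radial projection of that hypersurface from $x$. By Sard's theorem, these directions form a null subset of the sphere.
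\end{proof}

A grid point $p_i(x)$ in \eqref{gridpoints} is a \emph{switch point} if $i\ge1$ and its label differs from that of $p_{i-1}(x)$. Between two grid points with different labels, binary search finds a switch point with $O(K)$ queries.

\begin{lem}\label{localdata}
Let $[x_0,x]$ be clean, with rational endpoints. Let $K$ exceed a suitable polynomial in $d,N,B$ and the bit length of the endpoints, and let $p$ be a switch point. Then no hidden $z_j$ vanishes at $p$. The normal form of the branch valid at $p$, and the sign of $c$, can be computed from label queries with failure probability at most $\delta$. The time is polynomial in the above quantities, $K$ and $\log(1/\delta)$.
\end{lem}
\begin{proof}
{\bf Step 1: Isolating a piece of the boundary.} Let $p=p_i(x)$. There is a zero $\xi$ of $\Phi$ in $[p_{i-1}(x),p_i(x)]$. Let $s$ be its pattern. By cleanness, the restriction of $F_s\prod_jZ_{j,s}$ to the line has a simple root at $\xi$. Its size is bounded independently of $K$ and $s$. By (F1), for $K$ large enough it has no other root within three grid steps of $\xi$.

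Put $q=p_{i-2}(x)$ and $q'=p_{i+1}(x)$, extending \eqref{gridpoints} if necessary. Moving away from $\xi$, the first point at which a hidden $z_j$ vanishes is a root of $Z_{j,s}$. So $s_jz_j>0$ on $[q,q']$ for all hidden $j$. The only zero of $\Phi$ on $[q,q']$ is the simple interior zero $\xi$, and hence $\Phi(q)\Phi(q')<0$.

By \eqref{local} and (F1), the numbers $|\Phi(q)|$, $|\Phi(q')|$ and $\min_{[q,q']}|z_j|$ are at least $2^{-\poly}$. All $z_j$ and $\Phi$ are $2^{\poly}$-Lipschitz. We can therefore fix in advance a number $\eta=2^{-\poly}$ with two properties. The pattern $s$ is valid within distance $3\eta$ of $[q,q']$. The function $\Phi$ keeps its strict sign within distance $3\eta$ of $q$, and likewise of $q'$.

{\bf Step 2: Finding the boundary polynomial.} Draw random points $a\in q+[0,\eta]^d$ and $v\in q'-q+[0,\eta]^d$. The slices on which the branch $s$ is not good form a simple null set. By Lemma~\ref{grid}, we may assume that the branch is good on $(a,v)$. Let $F$ be the boundary polynomial of this restriction.

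Let $w$ range over the grid $\{0,\eta/D^2,2\eta/D^2,\dots,\eta\}^3$. On the segment $\{(w,\tau):0\le\tau\le1\}$ of the slice, the pattern $s$ is valid, and $\Phi$ has opposite strict signs at the two ends. Thus $F(w,\cdot)$ is a nonconstant polynomial. Bisection with label queries approximates one of its roots, gaining one bit per query. By (F1) and (F2), we obtain the minimal polynomial $g_w$ of that root.

Now solve the following linear system over $\QQ$ for a polynomial $J$ in four variables:
\[
\deg J\le D,\qquad g_w\ \text{divides}\ J(w,\cdot)\quad\text{for every }w .
\]
The polynomial $F$ is a solution. Suppose that some solution $J$ is not divisible by $F$. By (G5), the resultant of $F$ and $J$ with respect to $y_4$ is a nonzero polynomial of degree at most $D^2$ in three variables. It lies in the ideal $(F,J)$, so it vanishes at every $w$. This is impossible on a grid with $D^2+1$ values in each coordinate. Since $\deg F=D$, the solutions are exactly the constant multiples of $F$.

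{\bf Step 3: Leaving the slice.} Proposition~\ref{reconstruct} gives the normal form of the restricted branch. It contains $\hat W_\ell$ and $\hat\beta_\ell(s)$ for all $\ell\ge2$, and the vector $\hat W_1a+\hat\beta_1(s)$. Repeat Step 2 with $d+1$ independent slices. By Lemma~\ref{grid}, we may assume that their base points $a$ are affinely independent. This determines $\hat W_1$ and $\hat\beta_1(s)$. The normal form has output $c\Phi(q)$ at $q$, so the label of $q$ gives the sign of $c$. We allow failure probability $\delta/(d+2)$ for each use of Lemma~\ref{grid}.
\end{proof}

If $c<0$, we negate the output row of all normal forms. From now on $c>0$.

\begin{lem}\label{stitch}
Let $S$ be a nonempty finite set of rational points at which no hidden $z_j$ vanishes. Given the normal form of the branch valid at each $p\in S$, one can compute in polynomial time the one-sided neurons, their signs $s_j$, and a network $\tilde\Phi$ satisfying {\rm(ii)--(iv)} of Theorem~\ref{extract}. Moreover,
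\begin{equation}\label{GS}
G(S)=\{x:\ s_j\tilde z_j(x)\ge0\text{ for every one-sided }j\}.
\end{equation}
\end{lem}
\begin{proof}
Evaluating the normal form at $p$ gives $\hat u_j(p)=\mu_j(z_j(p)+s_j)$. The signs of these numbers are the pattern of $p$. Fix the pattern $s^\circ$ of one point of $S$. Call a pattern \emph{admissible} if it agrees with $s^\circ$ on all one-sided neurons. The pattern of every $p\in S$ is admissible.

By \eqref{branch} and \eqref{scale},
\begin{equation}\label{diff}
\hat\beta_j(s)-\hat\beta_j(s^\circ)=\mu_j(s_j-s_j^\circ)-\sum_i\hat W_{ji}\,\frac{s_i-s_i^\circ}{\mu_i}.
\end{equation}
The sum runs over the preceding hidden layer and is absent in the first layer. For admissible $s$, only the factors $\mu$ of two-sided neurons occur on the right. For each two-sided $j$, choose $p\in S$ whose pattern has $s_j\ne s^\circ_j$. Proceeding layer by layer, we compute $\mu_j$ from \eqref{diff}.

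Set $\tilde\mu_j=\mu_j$ for two-sided $j$, and $\tilde\mu=1$ for the inputs and the output. For one-sided $j$, set
\begin{equation}\label{mut}
\tilde\mu_j=\min_{p\in S}|\hat u_j(p)|=\mu_j\Big(1+\min_{p\in S}s_j^\circ z_j(p)\Big)>\mu_j .
\end{equation}
Let $\tilde\Phi$ be the softsign network whose branch $s^\circ$, rescaled by $\tilde\mu$, is $(\hat W,\hat\beta(s^\circ))$. It is computed by inverting \eqref{scale} and \eqref{branch}. Then (ii) holds with diagonal entries $\mu_j/\tilde\mu_j$, and (iv) follows at once.

Formula \eqref{diff} also holds for $\tilde\Phi$, with $\tilde\mu$ in place of $\mu$. So the two networks have the same rescaled branch $\hat u^{s}$ for every admissible $s$. Consider the condition
\begin{equation}\label{cond}
\text{there is an admissible $s$ with }\ s_j\hat u_j^{s}(x)\ge\tilde\mu_j\ \text{ for all hidden }j .
\end{equation}
By Lemma~\ref{valid} for $\tilde\Phi$, it says that an admissible pattern is valid for $\tilde\Phi$ at $x$. Thus it describes the right side of \eqref{GS}. Since $\tilde\mu_j\ge\mu_j$, a pattern satisfying \eqref{cond} is also valid for $\Phi$. It follows that $\tilde\Phi(x)=c\Phi(x)$, and that $x\in G(S)$ by \eqref{mut}. Conversely, if $x\in G(S)$, then any pattern valid for $\Phi$ at $x$ is admissible and satisfies \eqref{cond}. This proves \eqref{GS} and (iii).
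\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{extract}}]
We have $|\Phi(x_t^-)|\ge2^{-\poly}$. So $\Phi<0$ on a box around $x_t^-$ of known radius $2^{-\poly}\le2^{-B}$. Draw a random point $x_0$ of this box. By Lemmas~\ref{clean} and \ref{grid}, the segment $[x_0,x_t^+]$ is clean with probability at least $1-\delta/(2m)$.

Choose $K$ as in Lemma~\ref{localdata}, and so large that a grid step has length at most $2^{-B}$. Binary search finds a switch point $p_t$, which satisfies (i). Apply Lemma~\ref{localdata} to each $p_t$ with failure probability $\delta/(2m)$, and then apply Lemma~\ref{stitch}.
\end{proof}

\begin{rem}\label{necessary}
Let $\Omega$ be compact, and suppose that $s_jz_j>0$ on $\Omega\cap\{\Phi=0\}$ for some neuron $j$. In the proof of Lemma~\ref{stitch}, take $s_j^\circ=s_j$ and $\tilde\mu_j=(1+\kappa)\mu_j$, and keep all other hidden factors. Then $\tilde\Phi=c\Phi$ wherever $s_jz_j\ge\kappa$. As $\kappa\downarrow0$, the value $|\Phi|$ stays bounded away from zero on the rest of $\Omega$, and $\tilde\Phi\to c\Phi$ uniformly on $\Omega$. For small $\kappa$ the labels agree on $\Omega$, so they do not determine the scale of neuron $j$.
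\end{rem}

\section{Proof of Theorem~\ref{learn}}

\begin{proof}[{\bf Proof of Theorem~\ref{learn}}]
Draw examples $x_1,\dots,x_m$ and query their labels. Independently, draw a random anchor $x_0\in[0,1]^d$ and query its label. By Lemmas~\ref{clean} and \ref{grid}, all segments $[x_0,x_t]$ are clean with probability at least $1-\delta/3$. Fix $K$ as in Lemma~\ref{localdata}, depending only on $d,N,B,m$ and $\delta$.

{\bf Step 1: The hypotheses.} For a finite set $S$ and an input $x$, let $i$ be the largest index in \eqref{gridpoints} with $p_i(x)\in G(S)$. If there is none, let $i=0$. Define
\[
h_S(x)=\chi_\Phi(p_i(x)).
\]
Thus $h_\emptyset$ is constant. Given the output of Lemma~\ref{stitch}, we can evaluate $h_S$ in polynomial time without queries. The index $i$ is found from \eqref{GS} by applying Lemma~\ref{line} to $\tilde\Phi$. The label is $\chi_{\tilde\Phi}(p_i(x))$ if $i>0$, and the stored label of $x_0$ if $i=0$.

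{\bf Step 2: Reaching consistency.} Start with $S=\emptyset$. Suppose that $h_S(x_t)\ne\chi_\Phi(x_t)$ for some $t$, and let $i$ be the index used for $x_t$. The labels of $p_i(x_t)$ and $x_t$ differ. So binary search finds a switch point $p$ of index greater than $i$. By maximality of $i$ we have $p\notin G(S)$, and hence $p\notin S$. Apply Lemma~\ref{localdata} to $p$, add $p$ to $S$, and recompute $\tilde\Phi$.

By Lemma~\ref{line}, each segment has at most $R$ switch points. After at most $mR$ rounds, $h_S$ is correct on all examples. We allow failure probability $\delta/(3mR)$ in each round, and stop the computation if it exceeds its polynomial time bound.

{\bf Step 3: Generalization.} Condition on $x_0$. The set $G(S)$ depends only on the minimum and the maximum of each hidden $z_j$ over $S$. So $h_S=h_{S'}$ for a subset $S'\subset S$ of at most $2N$ points. Each point of $S'$ is specified by a pair $(t,k)$ with $t\le m$ and $k\le R$, as the $k$-th switch point of $[x_0,x_t]$. There are at most $(mR+1)^{2N}$ lists of at most $2N$ such pairs.

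We use the compression argument of \cite{lw}. Fix a list, ignoring any pair that names no point. The resulting hypothesis depends on at most $2N$ examples. If its error exceeds $\varepsilon$, it is correct on all the other examples with probability at most $e^{-\varepsilon(m-2N)}$. So the probability that some list gives a consistent hypothesis of error above $\varepsilon$ is at most
\[
(mR+1)^{2N}e^{-\varepsilon(m-2N)} .
\]
Since $\log R=O(\log N)$, this is at most $\delta/3$ for some $m$ of the stated order. The three failure probabilities add up to at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{hard}}

\begin{proof}[{\bf Proof of Theorem~\ref{hard}}]
As in the hardness results for ReLU networks \cite{dv,cgkm}, we suppress the output wherever rounding the input is ambiguous. The exact gates make this possible, although softsign has no flat piece.

Let $f:\{0,1\}^d\to\{0,1\}$ belong to the pseudorandom family. Take a constant-depth circuit for $f$ whose gates test $w^\top r+b\ge1$, with integer parameters of polynomial bit length. Replace each gate by $H(w^\top r+b)$. This gives a function $\tilde f:[0,1]^d\to[0,1]$ that agrees with $f$ on $\{0,1\}^d$. For $x\in\RR^d$, put $y_i=\sigma(x_i)$ and
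\[
r_i=H\big(\tfrac12+2y_i\big),\qquad
g(x)=H\Big(1-\tfrac{256}{9}\sum_{i=1}^d\big(y_i^2-\tfrac14\big)^2\Big),\qquad
\Phi(x)=g(x)\tilde f(r)-\tfrac12 .
\]
Since $|y_i|<1$, all intermediate values are bounded by $2^{\poly(d)}$. By Lemma~\ref{gates}, $\Phi$ is realized on all of $\RR^d$ by a softsign network of constant depth, with polynomial size and bit length. Unused neurons can be added to reach a fixed architecture of widths at least four.

If some $|y_i|\le1/4$, then $g(x)=0$. Otherwise $r$ equals the Boolean vector $\bar x$, where $\bar x_i=1$ exactly when $x_i>0$. Hence
\[
\Phi(x)=g(x)f(\bar x)-\tfrac12\qquad\text{for every }x\in\RR^d .
\]
The function $g$ does not depend on $f$, so an exact query to $\Phi$ can be answered with one query to $f$. On $\{-1,1\}^d$ we have $g=1$ and $\chi_\Phi(x)=f(\bar x)$.

Suppose that a polynomial-time learner exists. Given an unknown Boolean oracle $f$, run the learner within its time bound, with $\varepsilon=\delta=1/4$, answering its queries by the last formula. Test its hypothesis at a fresh uniform point of $\{-1,1\}^d$. If $f$ belongs to the family, the prediction is correct with probability at least $9/16$. If $f$ is a uniformly random function, it is correct with probability at most $1/2+\poly(d)2^{-d}$. This contradicts pseudorandomness.
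\end{proof}

\end{document}
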